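# An elementary proof of the Hofbauer–Schlag theorem on imitation in cyclic 2 × 2 games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two large populations play a cyclic 2 × 2 game. Between rounds, a fraction of each population revises its play by applying the sequential proportional observation rule to a sample of size $n$. Hofbauer and Schlag (2000) showed that the Nash equilibrium is unstable and found a threshold for these fractions below which the boundary repels. For $n\ge2$ and small fractions in a fixed ratio, they showed that interior play away from the equilibrium approaches a closed invariant curve near it. We give a short, self-contained proof. One explicit Liapunov function both locates the global attractor and fixes the sign of the cubic term that produces the curve. For each finite $m$, the curve is of class $C^m$ once the fractions are small enough.

## 1 Introduction

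Whether imitation can keep a population near a mixed equilibrium depends on how much the imitators observe. Hofbauer and Schlag (2000) made this precise for games like Matching Pennies, using the rules of Schlag (1998, 1999). With one observation, play drifts to the boundary. With two or more, and with few revisions per round, it settles on a small cycle around the equilibrium.

The hard part of their main theorem (Theorem 7 in the working paper version) is the last claim. Their argument, the only one known to us, has four stages. Contraction of a volume form gives global stability for the limiting differential equation (Hofbauer and Sigmund, 1988). Upper semicontinuity of attractors carries this over to small step sizes (Stuart, 1994). That transfer requires the boundary to repel uniformly in the step size, a point whose proof they omit; Garay and Hofbauer (2003) later treated such questions in general. Finally, the bifurcation theorem of Hofbauer and Iooss (1984) supplies the curve.

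We replace the first three stages by one inequality. If $F$ is the population map, $\gamma$ the step size and $r$ the distance to the equilibrium, an explicit function $W$ satisfies
$$W\circ F-W\le-\varepsilon\gamma r^4+C\gamma^2r^2$$
on the whole open square. Looking at the maximum of $W$ on the attractor gives $r=O(\sqrt\gamma)$ there. The same function determines the sign of the cubic normal form coefficient, so this coefficient need not be computed. The curve can then be constructed directly, without quoting a bifurcation theorem. In addition, an observation about the square of a geometric sum replaces the calculation behind the bound $(n-1)/2n$, which the original does not display. The outside results we use are calculus, the inverse function theorem and the Arzelà–Ascoli theorem.

Several of the tools are familiar. Liapunov functions built by freezing one variable at its equilibrium value occur in predator–prey theory (Hsu, 1978; Harrison, 1979). Adding a cross term to make such a function strict is a standard device (see Malisoff and Mazenc, 2009). Near the boundary we use average Liapunov functions (Hofbauer and Sigmund, 1988) and the eigenvalue comparison of Hofbauer and Schlag. Our injectivity argument is an easy planar case of Gale and Nikaido (1965). The scale $\sqrt\gamma$ comes from Hofbauer and Iooss (1984), and a normal form followed by iteration of graphs is the classical route to invariant circles (Ruelle and Takens, 1971; Lanford, 1973). What we add is the function $W$ for these dynamics and the shortcuts it allows.

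## 2 The imitation dynamics

Each of two players has two strategies. Rescale each player's payoff interval to $[0,1]$. Let $x$ and $y$ be the shares of the first strategy in the two populations, so that the state space is $Q=[0,1]^2$. The average payoffs $u(x,y)$ and $v(x,y)$ take values in $[0,1]$ and are affine in each variable.

Between rounds, a fraction $\gamma_k\in(0,1]$ of population $k$ revises. Under the rule SPOR$_n$, a revising individual inspects $n$ random members of her population in turn. She adopts each one's strategy with probability equal to that member's payoff. The resulting map $F=(F_1,F_2)$, equation (4) of Hofbauer and Schlag, is
$$F_1=x+\gamma_1\,x(1-x)\,u_x\,\phi(u),\qquad F_2=y+\gamma_2\,y(1-y)\,v_y\,\phi(v),\tag{1}$$
where subscripts on $u,v$ denote partial derivatives and the multiplier is
$$\phi(u)=\phi_n(u)=1+(1-u)+\dots+(1-u)^{n-1}.\tag{2}$$

## 3 Cyclic games and outline of the results

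The game is *cyclic* if it has a unique Nash equilibrium $E=(p,q)$ and this equilibrium is interior. Put
$$X=x-p,\qquad Y=y-q,\qquad r^2=X^2+Y^2 .$$
Indifference at $E$ gives
$$u_x=aY,\qquad v_y=-bX\tag{3}$$
with constants $a,b$. If $ab=0$ there is a segment of equilibria, and if $ab<0$ there is a pure equilibrium. Relabelling one player's strategies if necessary, we may therefore assume $a,b>0$.

The boundary $\partial Q$ is *attracting* if it is asymptotically stable. It is *repelling* if it has a neighborhood that every interior orbit eventually leaves for good. The *global attractor*, if it exists, is the unique compact set $\Omega=F(\Omega)$ in $U=\operatorname{int}Q\setminus\{E\}$ that attracts every compact subset of $U$.

Hofbauer and Schlag use two further terms without defining them. We call $\Omega$ *annulus-shaped* if it is a decreasing intersection of closed topological annuli in $U$, each surrounding $E$. Such a set is connected and separates $E$ from $\partial Q$, and it may be a curve. *Smooth* has its usual meaning for bifurcating invariant circles: for each finite $m$, the curve is $C^m$ for all step sizes below a bound that depends on $m$.

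Section 4 treats a general multiplier. It gives a threshold between a repelling and an attracting boundary, an annulus-shaped attractor below the threshold and, when $\phi'<0$, a smooth curve for small steps. Section 5 specializes to (2) and assembles the theorem.

## 4 Aggregate monotone maps for cyclic games

Throughout this section the game is cyclic, and $\psi=1/\phi$ is a positive $C^\infty$ function on $[0,1]$ with
$$\psi(1)=1,\qquad 0\le\psi'(u)<1\quad\text{for }u<1.\tag{4}$$
It follows that $\phi\ge1$, that $-\phi^2\le\phi'\le0$, and that $u\phi(u)\le1$ with equality only at $u=1$.

**Lemma 1** *$F$ maps each edge of $Q$ into itself. It maps $\operatorname{int}Q$ diffeomorphically onto an open subset of $\operatorname{int}Q$.*

**Proof.** The map multiplies $x$ by $1+\gamma_1(1-x)u_x\phi(u)$ and multiplies $1-x$ by $1-\gamma_1xu_x\phi(u)$. Since $u+(1-x)u_x=u(1,y)\ge0$ and $u-xu_x=u(0,y)\ge0$, both growth factors are at least
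$$1-\gamma_1u\phi(u)\ge1-\gamma_1.\tag{5}$$
They are positive in $\operatorname{int}Q$, where $u<1$ because $u$ is not constant. The same holds for $y$ and $1-y$. Hence the edges and the interior are forward invariant.

In the interior, $\phi'\ge-\phi^2$ gives
$$\begin{aligned}\partial_xF_1&=1-\gamma_1+\gamma_1\big[1+(1-2x)u_x\phi+x(1-x)u_x^2\phi'\big]\\&\ge1-\gamma_1+\gamma_1\big(1+(1-x)u_x\phi\big)\big(1-xu_x\phi\big)>0 .\end{aligned}$$
Since $Yu_y=u-u(x,q)\le u$, we also have
$$\partial_yF_1=\gamma_1a\,x(1-x)\,[\phi+Yu_y\phi']\ge\gamma_1a\,x(1-x)\,\phi\,(1-u\phi)>0 .$$
In the same way $\partial_yF_2>0>\partial_xF_2$, so $\det DF>0$. Two distinct points whose coordinate differences have the same weak sign are distinguished by $F_1$. All other pairs are distinguished by $F_2$. Thus $F$ is injective on $\operatorname{int}Q$. □

### 4.1 The boundary

Number the edges clockwise by $e\in\mathbb Z/4$. This is the direction of motion. Along edge $e$ only one population $k$ moves, and its payoff rises from $l=l_e$ at the initial corner to $h=h_e>l$ at the final corner. The eigenvalues along the edge at these two corners are
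$$\lambda_e=1+\gamma_k(h-l)\phi(l)>1,\qquad\mu_e=1-\gamma_k(h-l)\phi(h)\in[0,1).$$
Put $\rho_e=\log\lambda_e/|\log\mu_e|$, read as $0$ if $\mu_e=0$, and let $\rho=\rho_1\rho_2\rho_3\rho_4$. Let $d_e\in\{x,1-x,y,1-y\}$ be the distance to edge $e$.

**Lemma 2** *If $\rho<1$, the boundary is attracting. If $\rho>1$ and $\gamma_1,\gamma_2<1$, it is repelling. In the latter case there is a function $P=\prod_e d_e^{\nu_e}$ with all $\nu_e>0$ such that, for every large $N$ and some $\delta=\delta(N)>0$,*
$$P\circ F^N\ge\min(2P,\delta)\quad\text{on }Q.\tag{6}$$

**Proof.** For any positive weights we have $P\circ F=\Lambda P$. Here $\Lambda$ is a product of powers of the four growth factors, so it is continuous on $Q$. At the corner between edges $e$ and $e+1$ it equals $\lambda_{e+1}^{\nu_e}\mu_e^{\nu_{e+1}}$. This value is above or below $1$ according as $\nu_{e+1}/\nu_e$ is below or above $\log\lambda_{e+1}/|\log\mu_e|$.

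These four bounds have product $\rho$, while the ratios $\nu_{e+1}/\nu_e$ may be any positive numbers with product $1$. So we can choose the weights, a constant $L>0$ and a neighborhood of the corners on which $\Lambda\ge L>1$ if $\rho>1$, or $\Lambda\le L<1$ if $\rho<1$.

An orbit on an edge moves monotonically, and outside this neighborhood its steps are bounded below in length. It therefore spends a uniformly bounded number of steps outside. Moreover $\Lambda$ is bounded, and by (5) it is bounded away from $0$ when $\gamma_1,\gamma_2<1$. Thus for every large $N$ the product $\prod_{t<N}\Lambda\circ F^t$ is above $2$ on $\partial Q$ if $\rho>1$, and below $1/2$ if $\rho<1$. By continuity the same holds on a set $\{P\le\delta_0\}$ with $\delta_0>0$.

If $\rho<1$, we get $P\circ F^N\le P/2$ on this set. Since $\Lambda$ is bounded, asymptotic stability follows. If $\rho>1$, we get (6), because $P\circ F^N$ is bounded away from $0$ on the compact interior set $\{P\ge\delta_0\}$. Iterating (6) from $z,Fz,\dots,F^{N-1}z$ shows that every interior orbit eventually stays in $\{P\ge\delta\}$. □

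Define the secant slopes
$$\tau_e=\frac{\psi(h_e)-\psi(l_e)}{h_e-l_e}\in[0,1).$$

**Proposition 3** *There is $\gamma^*\in[\min\tau_e,\max\tau_e]$ with the following properties. If $\gamma_1,\gamma_2<\gamma^*$, then $\rho>1$ and the boundary is repelling. If $\gamma_1,\gamma_2>\gamma^*$, then $\rho<1$ and the boundary is attracting.*

**Proof.** Multiplying out gives
$$\lambda_e\mu_e-1=\gamma_k(h-l)^2\phi(l)\phi(h)\,(\tau_e-\gamma_k),$$
so $\rho_e-1$ has the sign of $\tau_e-\gamma_k$. By concavity of the logarithm, $\gamma_k^{-1}\log\lambda_e$ strictly decreases in $\gamma_k$ and $\gamma_k^{-1}|\log\mu_e|$ increases. Hence each $\rho_e$ strictly decreases in its step size. Take for $\gamma^*$ the supremum of the $\gamma$ for which $\rho>1$ at $\gamma_1=\gamma_2=\gamma$, or $0$ if there are none, and apply Lemma 2. □

### 4.2 The interior equilibrium

**Proposition 4** *$E$ is unstable. If $\gamma_1,\gamma_2<\gamma^*$, the global attractor $\Omega$ exists and is annulus-shaped.*

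**Proof.** The matrix $DF(E)$ has ones on the diagonal and off-diagonal entries of opposite signs. Its eigenvalues are therefore $1\pm i\omega$ with $\omega>0$. So for every large $N$ we have $r\circ F^N\ge2r$ near $E$, and $E$ is unstable. By Lemma 1 no other point is mapped to $E$. Compactness then gives, for small $\delta>0$,
$$r\circ F^N\ge\min(2r,\delta)\quad\text{on }Q.\tag{7}$$

Now let $\gamma_1,\gamma_2<\gamma^*$, and choose $N$ and $\delta$ so that (6) and (7) both hold. The set $\{P\ge\delta\}$ is compact and convex, since $\log P$ is concave. After decreasing $\delta$, it contains the disc $\{r\le\delta\}$ in its interior. Thus $R=\{P\ge\delta,\ r\ge\delta\}$ is a closed annulus around $E$.

By (6) and (7), $F^N(R)\subset R$, and each compact subset of $U$ is carried into $R$ by a power of $F^N$. By Lemma 1 the sets $F^{jN}(R)$ are nested closed annuli around $E$. Their intersection $\Omega$ satisfies $F^N(\Omega)=\Omega$. It attracts all compact subsets of $U$ under $F^N$, and hence under $F$. The compact set $F(\Omega)\subset U$ is also $F^N$-invariant, so it lies in $\Omega$. Then $\Omega=F^N(\Omega)\subset F(\Omega)\subset\Omega$. □

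### 4.3 Small step sizes

In this subsection assume also that $\psi'>0$ on $[0,1]$. Then $\phi'<0$ and $\gamma^*>0$. Let $\gamma_k=\gamma c_k$ with fixed $c_1,c_2>0$. We have $F=\mathrm{id}+\gamma f$, where
$$f=(AY,-BX),\qquad A=c_1a\,x(1-x)\phi(u),\qquad B=c_2b\,y(1-y)\phi(v).$$
A dot denotes the derivative along $f$. The letters $\varepsilon$ and $C$ stand for positive constants that are independent of $\gamma$ and of the state, and that may change from line to line.

**Lemma 5** *There is a smooth function $W\ge r^2$ on $\operatorname{int}Q$ such that $W\le Cr^2$ near $E$ and*
$$\dot W\le-\varepsilon r^4\quad\text{on }\operatorname{int}Q.\tag{8}$$
*Moreover, $r^2\le C\gamma$ on $\Omega$ for all small $\gamma$.*

**Proof.** Put
$$H=\int_p^x\frac{(\xi-p)\,\phi(v(\xi,q))}{c_1a\,\xi(1-\xi)}\,d\xi+\int_q^y\frac{(\eta-q)\,\phi(u(p,\eta))}{c_2b\,\eta(1-\eta)}\,d\eta .$$
Write $u^\circ=u(p,y)$ and $v^\circ=v(x,q)$. By (3), $u-u^\circ=aXY$ and $v^\circ-v=bXY$. Since $\phi'<0$ on $[0,1]$, the mean value theorem gives
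$$\dot H=XY\Big[\phi(v^\circ)\big(\phi(u)-\phi(u^\circ)\big)+\phi(u^\circ)\big(\phi(v^\circ)-\phi(v)\big)\Big]\le-\varepsilon X^2Y^2 .$$
To obtain a decrease on the lines $XY=0$ as well, use $G=X^3Y-XY^3$, for which
$$\dot G=3(A+B)X^2Y^2-AY^4-BX^4 .$$
Set $W=MH+G$ with a large constant $M$. We have $H\ge\varepsilon r^2$ and $|G|\le r^2$ everywhere, and $H\le Cr^2$ near $E$. This gives the stated bounds on $W$. For large $M$, using $|X|,|Y|\le1$,
$$\dot W\le-2X^2Y^2-AY^4-BX^4\le-(A+X^2)Y^4-(B+Y^2)X^4 .$$
Both $A+X^2$ and $B+Y^2$ are positive on the *closed* square. This proves (8).

Now let $\gamma_1,\gamma_2\le1/2$. By (5), each of $x,1-x,y,1-y$ keeps at least half its initial value along the segment from $z$ to $Fz$. On $\operatorname{int}Q$ we have
$$|W_{xx}|\le\frac{C}{x^2(1-x)^2},\qquad|W_{yy}|\le\frac{C}{y^2(1-y)^2},\qquad|W_{xy}|\le C,$$
while the two components of $f$ are bounded in modulus by $Cx(1-x)r$ and $Cy(1-y)r$. The singular factors cancel in Taylor's formula, which yields
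$$W\circ F-W\le-\varepsilon\gamma r^4+C\gamma^2r^2\quad\text{on }\operatorname{int}Q.\tag{9}$$

Since $F(\Omega)=\Omega$, the maximum of $W$ on $\Omega$ is attained at a point $Fz$ with $z\in\Omega$. The left side of (9) is nonnegative at $z$, so $r(z)^2\le C\gamma$. Also $r(Fz)\le Cr(z)$. Hence $r^2\le W\le W(Fz)\le C\gamma$ throughout $\Omega$. □

**Proposition 6** *For each integer $m\ge1$ and all sufficiently small $\gamma$, the attractor $\Omega$ is a simple closed $C^m$ curve around $E$ on which $\varepsilon\sqrt\gamma\le r\le C\sqrt\gamma$.*

**Proof.** *Coordinates.* Moving a constant factor between $\gamma$ and $(c_1,c_2)$, we may assume that $Df(E)$ has eigenvalues $\pm i$. Choose a complex coordinate $w$, real-linear in $(X,Y)$, with $\dot w=iw+O(|w|^2)$.

For $j+k\ge2$, replacing $w$ by $w+\alpha w^j\bar w^k$ adds $i(j-k-1)\alpha$ to the coefficient of $w^j\bar w^k$ in this equation. It changes no other term of degree at most $j+k$. So we can remove the quadratic terms, and then all cubic terms but one, to reach a smooth local coordinate with
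$$\dot w=iw+\kappa w|w|^2+O(|w|^4).$$

Consider a nonconstant solution starting near $E$. By Lemma 5 it stays near $E$ and satisfies $\frac{d}{dt}(1/W)\ge\varepsilon$. Hence $w\to0$ and $|w|^{-2}\ge\varepsilon t$. On the other hand, $\frac{d}{dt}|w|^{-2}=-2\operatorname{Re}\kappa+O(|w|)$. Therefore $\operatorname{Re}\kappa<0$, and after rescaling $w$ we have $\kappa=-\frac12+i\beta$ with $\beta$ real.

By Taylor's formula, $w\circ F-w-\gamma\dot w$ is $\gamma^2$ times a smooth function of the state and of $\gamma$ that vanishes to second order at $E$. Thus
$$\frac{w\circ F}{w}=1+i\gamma+\gamma\kappa|w|^2+O\big(\gamma|w|^3+\gamma^2|w|\big).$$
Write $w=\sqrt\gamma\,e^{s+i\theta}$. By Lemma 5, $\Omega\subset\{s\le s_0\}$ for some $s_0\ge1$ independent of $\gamma$. Taking logarithms, we find that $F$ sends $(\theta,s)$ to
$$\hat\theta=\theta+\gamma+\beta\gamma^2e^{2s}+O(\gamma^{5/2}),\qquad\hat s=s+\tfrac12\gamma^2(1-e^{2s})+O(\gamma^{5/2}),\tag{10}$$
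uniformly for $s\le s_0$. The first derivatives of the errors are also $O(\gamma^{5/2})$, because $\partial_s$ and $\partial_\theta$ are linear combinations of $w\partial_w$ and $\bar w\partial_{\bar w}$, which preserve orders of vanishing.

Let $S=\{|s|\le1\}$. By (10), $s$ changes by $O(\gamma^2)$ in one step, and it moves strictly towards $0$ when $|s|\ge1/2$. So $F(S)\subset S$. If $s$ attains its maximum over $\Omega$ at $Fz$ with $z\in\Omega$, then $s(Fz)\ge s(z)$. This forces $s(z)<1/2$ and hence $s(Fz)<1$. The minimum is treated in the same way. So $\Omega\subset S$, and since $\Omega$ attracts $S$,
$$\Omega=\bigcap_{t\ge0}F^t(S).$$

*The curve.* On $S$, (10) gives
$$\hat\theta_\theta=1+O(\gamma^{5/2}),\quad\hat\theta_s=O(\gamma^2),\quad\hat s_\theta=O(\gamma^{5/2}),\quad\hat s_s=1-\gamma^2e^{2s}+O(\gamma^{5/2}).$$
As $e^{-2}>1/8$, both $\hat s_s$ and the Jacobian determinant $J$ of (10) lie in $(0,1-\gamma^2/8]$ for small $\gamma$.

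Take a smooth $2\pi$-periodic graph $s=g(\theta)$ in $S$ with $|g'|\le\gamma^{1/4}$. The circle map $\sigma(\theta)=\hat\theta(\theta,g(\theta))$ has degree one and satisfies $\sigma'=1+O(\gamma^{9/4})$, so it is a diffeomorphism. The image of the graph is therefore the graph of a function $\hat g$, and
$$\hat g'\circ\sigma=\frac{\hat s_\theta+\hat s_sg'}{\hat\theta_\theta+\hat\theta_sg'}.\tag{11}$$
It follows that
$$|\hat g'|\le\gamma^{1/4}\big(1-\gamma^2/8+O(\gamma^{9/4})\big)\le\gamma^{1/4}.$$

Starting from $s=\pm1$, we conclude that $F^t(S)$ is the region between two graphs $g_t^-<g_t^+$ with this slope bound. The regions are nested, so $g_t^\pm$ converge to Lipschitz functions $g^-\le g^+$, and $\Omega$ is the region between these. Its area in the coordinates $(\theta,s)$ is zero because $J\le1-\gamma^2/8$. Hence $g^-=g^+$, and $\Omega$ is a simple closed curve in $S$. The bounds on $r$ follow from $|s|\le1$.

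*Smoothness.* The derivative of the right side of (11) with respect to $g'$ is $J/(\sigma')^2$. Repeated differentiation of (11) therefore gives, for $j\ge2$,
$$\hat g^{(j)}\circ\sigma=\frac{J}{(\sigma')^{j+1}}\,g^{(j)}+\Phi_j .$$
Here $\Phi_j$ is a polynomial in $1/\sigma'$, in $g',\dots,g^{(j-1)}$, and in partial derivatives of $\hat\theta$ and $\hat s$ evaluated on the graph.

Fix any $\gamma$ small enough that $J/(\sigma')^{j+1}\le1-\gamma^2/9$ for all $j\le m+1$. Suppose the derivatives of $g_t^+$ of order less than $j$ are bounded uniformly in $t$. Then, in the supremum norm,
$$\big\|(g^+_{t+1})^{(j)}\big\|\le(1-\gamma^2/9)\big\|(g^+_t)^{(j)}\big\|+K_j$$
with $K_j$ independent of $t$, so the derivatives of order $j$ are bounded too. By induction, $(g_t^+)$ is bounded in $C^{m+1}$. By the Arzelà–Ascoli theorem its limit is $C^m$. □

## 5 Application to SPOR$_n$

It remains to check (4) for $\psi_n=1/\phi_n$. Clearly $\psi_n(1)=1$ and $\psi_1\equiv1$.

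**Lemma 7** *For $n\ge2$ we have $\frac{n-1}{2n}\le\psi_n'\le1$ on $[0,1]$, and $\psi_n'(u)<1$ for $u<1$.*

**Proof.** Put $t=1-u$ and $D(t)=1+t+\dots+t^{n-1}$, so that $1/\psi_n'=D^2/D'$. The terms of $D^2$ of degree at most $n-2$ are $1+2t+\dots+(n-1)t^{n-2}$, which is exactly $D'$. Thus $D^2=D'+t^{n-1}T$ for a polynomial $T$ with positive coefficients, and for $t>0$
$$\frac{D^2}{D'}=1+\frac{t\,T(t)}{t^{2-n}D'(t)} .$$
The last numerator strictly increases in $t$, and the last denominator does not increase. So $D^2/D'$ rises strictly from $1$ at $t=0$ to $n^2/\binom n2=2n/(n-1)$ at $t=1$. □

**Theorem 8** (Hofbauer and Schlag) *For every cyclic $2\times2$ game and every $n\ge1$, the SPOR$_n$ dynamics (1), (2) have the following properties. Conditions on $\gamma_k$ refer to both $k=1$ and $k=2$.*

1. *The Nash equilibrium $E$ is unstable.*
2. *The boundary is attracting if $\gamma_1=\gamma_2=1$. For $n=1$ it is attracting for all $0<\gamma_k\le1$.*
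3. *The boundary is repelling if $0<\gamma_k<\frac{n-1}{2n}$.*
4. *There is a threshold $\gamma(n)\in[\frac{n-1}{2n},1)$, depending on the game, such that the boundary is repelling if $0<\gamma_k<\gamma(n)$ and attracting if $\gamma(n)<\gamma_k\le1$. For a fixed game, $\gamma(n)\to1$ as $n\to\infty$.*
5. *Let $0<\gamma_k<\gamma(n)$, which is possible exactly when $n\ge2$. Then the global attractor is a compact annulus-shaped set that meets neither $E$ nor the boundary. If $\gamma_k=\gamma c_k$ with fixed $c_k>0$, then for each finite $m$ and all sufficiently small $\gamma$ it is a closed invariant $C^m$ curve around $E$, at distance of order $\sqrt\gamma$.*

**Proof.** Condition (4) holds for $n=1$ trivially and for $n\ge2$ by Lemma 7. Statement 1 is contained in Proposition 4.

Let $\gamma(n)$ be the threshold $\gamma^*$ of Proposition 3. The four secant slopes $\tau_e$ lie in $[\frac{n-1}{2n},1)$, and hence so does $\gamma(n)$. For $n=1$ they vanish, so $\gamma(1)=0$. We have $\psi_n(0)=1/n$ and $\psi_n(u)=u/(1-(1-u)^n)$ for $u>0$. Thus $\psi_n(u)\to u$ at every point of $[0,1]$. Each $\tau_e$ therefore tends to $1$, and so does $\gamma(n)$. This proves statements 2, 3 and 4.

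Statement 5 follows from Propositions 4 and 6, since $\psi_n'>0$ on $[0,1]$ for $n\ge2$. □

## 6 Conclusion

The difference between one observation and several is visible in the formula for $\dot H$. With a single observation the multiplier is constant, and $H$ is the familiar constant of motion of the replicator dynamics. With two or more, the multiplier decreases in the average payoff, and $H$ falls at a rate of order $X^2Y^2$.

The correction $G$ turns this into an inward drift of order $\gamma r^4$ per round, valid up to the boundary. The discreteness of the rounds contributes an outward drift of order at most $\gamma^2r^2$. The two are comparable when $r$ is of order $\sqrt\gamma$, which is where the invariant curve lies.
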